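# Which maximum flows can the primal network simplex algorithm reach?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal network simplex algorithm can pass from any basic feasible flow to some optimal flow in polynomially many pivots. We ask what happens when the destination is prescribed. We construct non-degenerate networks with $n$ nodes, fewer than $2n$ arcs and $O(n)$-bit integer data in which the objective is to maximize the flow on one arc. In these networks a given optimal flow can be reached from a given initial flow by strictly improving pivots, but more than $2^{n/12}$ such pivots are needed. For the same objective, with supplies and capacities written in binary, we show that deciding whether a given optimal flow can be reached at all is PSPACE-complete. With integer costs of absolute value at most 2, and a destination that need not be optimal, both results also hold when pivots of zero gain are permitted, and they survive all small perturbations of the costs.

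*Keywords:* Network simplex; Monotone paths; Maximum flows; Lower bounds; PSPACE-completeness

## 1. Introduction

Orlin [1] proved two bounds for the polytope of flows in a network with $n$ nodes and $m$ arcs. If the costs are integers of absolute value at most $C$, then $O(nm\log nC)$ primal simplex pivots lead from any vertex to an optimal one. If costs are ignored, then $O(nm\log n)$ pivots lead from any vertex to any other. Borgwardt, De Loera and Finhold [2] later reduced the second bound to $m+n-1$.

Section 5 of [1] closes with a remark that joins the two statements: $O(nm\log nC)$ pivots suffice to go from one basic feasible solution to another with the cost changing monotonically. When the destination is optimal, this follows from the results of that paper. For an arbitrary pair it needs a proviso, since the two middle corners of a square are joined by no monotone path. Two questions remain. If a monotone path from $x$ to $y$ exists, is there a short one? And can one tell whether it exists?

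We show that the shortest such path can be exponentially long (Theorem 1), and that deciding its existence is PSPACE-complete (Theorem 2). Both results hold for non-degenerate networks in which one arc has cost $-1$ and all others have cost $0$, with $x$ a worst vertex and $y$ one of the optimal vertices. Thus it is PSPACE-complete to decide whether the algorithm can return a given maximum flow under some choice of entering arcs. With $C=2$ and a destination that need not be optimal, ties play no role (Theorem 3). The supplies and capacities are exponentially large, as they must be for the lower bound when costs are bounded.

The classical exponential lower bounds, such as Zadeh's for networks [3], concern particular pivot rules. So do the closest hardness results. Disser and Skutella [4] showed that it is NP-hard to decide whether an arc ever enters the basis when the network simplex algorithm uses Dantzig's rule. Their networks have exponentially large costs. For general linear programs, Adler, Papadimitriou and Rubinstein [5] designed a rule for which it is PSPACE-complete to decide whether a given basis is visited. Fearnley and Savani [6] proved PSPACE-completeness of the corresponding prediction problems for Dantzig's rule. Our results quantify over all sequences of improving pivots, so the polytope itself has to enforce the computation.

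Among results that do not fix a rule, finding a shortest monotone path to the optimum is NP-hard [7,8], also on simple polytopes [9]. Reachability is PSPACE-complete on perfect matching polytopes when only exchanges along 4-cycles may be used [10]. For 0/1-polytopes, Sanità [11] shows that polynomially many pivots reach a vertex at least as good as a given target. She also gives a small example of an optimal basis that cannot be reached.

Several of our ingredients have earlier sources. The counter of Section 2 is a cost-free version of the crossing construction of Zadeh [3] and of Disser and Skutella [4]. We need to control all of its feasible flows, and not only one run. Attaching components at separated scales is a form of the deformed product [12]. The pump of Section 3 imitates an electrical charge pump. The encoding of a polynomial-space computation by one formula repeated in time is as in Orlin's work on dynamic problems [13].

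### 1.1. Notations and definitions

A network has supplies $b(i)$, bounds $l_e\le u_e\le\infty$ and costs $c_e$. Parallel arcs are permitted. A flow $x$ is *feasible* if $l\le x\le u$ and the net outflow at each node $i$ is $b(i)$. We minimize $cx$. All feasible regions that we construct are bounded. Cycles, trees and connectivity ignore the directions of arcs.

An arc is *free* in $x$ if its flow lies strictly between its bounds. A feasible flow is a vertex exactly when its free arcs contain no cycle. The network is *non-degenerate* if the free arcs of every feasible flow connect all the nodes. The free arcs of a vertex $x$ then form a spanning tree $T(x)$. The simplex multipliers $\pi$ make the reduced costs $c^\pi_{ij}=c_{ij}-\pi_i+\pi_j$ vanish on $T(x)$.

Distinct vertices $x$ and $x'$ are joined by a *pivot* exactly when $x'-x$ vanishes outside $T(x)+e$ for some entering arc $e$. In that case

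$$cx'-cx=c^\pi(x'-x)=c^\pi_e\,(x'_e-x_e). \tag{1}$$

A sequence of pivots is a *monotone path* if every pivot lowers the cost. It is a *weakly monotone path* if no pivot raises the cost.

A network has a *maximum flow objective* if one arc $(t,s)$ has cost $-1$ and all other arcs have cost $0$. We allow supplies and lower bounds. Subtracting the initial flow turns such an instance into one that has no supplies and starts at the zero flow, with a capacity in each direction on every arc.

### 1.2. Overview of the paper

Section 2 shows that a small subnetwork can imitate an arc that becomes non-basic at every point of a long arithmetic progression. Section 3 builds three components from such arcs. Section 4 gives the exponential lower bound, and Section 5 proves PSPACE-completeness. Section 6 treats weakly monotone paths and costs without ties.

## 2. Notched networks

**Definition 1.** In a *notched network* every arc has a set of *notches*. The notches of an *ordinary* arc are its finite bounds. A *notched arc of order $k\ge1$* has the notches
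$$\{a+dv:\ v\in\mathbb Z,\ |v|\le 2^k-1\},$$
where $a$ and $d>0$ are integers. Its bounds are its extreme notches. An arc is *free* if its flow is not a notch, and non-degeneracy is defined as before.

**Definition 2.** A *state* is a feasible flow $x$ whose free arcs form a spanning tree $T(x)$. A *move* goes from a state $x$ to a different state $x'$ such that $x'-x$ vanishes outside $T(x)+e$ for some arc $e$. The move is *short* if no arc has a notch strictly between its old and new flows.

Equation (1) holds for moves.

We realize notched arcs by the following *counter* $\Gamma_k$. Its nodes are $p_0,q_0,\dots,p_k,q_k$, of which $p_k$ and $q_k$ are the *terminals*. For each $j<k$, node $p_j$ has supply $2^j$, node $q_j$ has demand $2^j$, and there are four arcs with bounds $[0,\infty)$:

$$(p_j,p_{j+1}),\quad (p_j,q_{j+1}),\quad (p_{j+1},q_j),\quad (q_{j+1},q_j). \tag{2}$$

A *flow in $\Gamma_k$* is non-negative and satisfies conservation at the non-terminal nodes. Its *value* is the net outflow at $p_k$, which equals the net inflow at $q_k$.

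**Lemma 1.**

(a) *Every flow in $\Gamma_k$ has value $v$ with $|v|\le 2^k-1$, and its positive arcs connect every node to a terminal.*

(b) *If the positive arcs do not connect the two terminals, then $v$ is an integer.*

(c) *For $|v|\le2^k-1$ there is a flow $\xi_k(v)$ of value $v$, computable in polynomial time and affine in $v$ between consecutive integers. It has $2k$ positive arcs if $v$ is an integer, and $2k+1$ otherwise.*

**Proof.** We prove (a) and (c) by induction. The counter $\Gamma_0$ has no arcs and has value $0$. A flow in $\Gamma_{k+1}$ consists of a flow in $\Gamma_k$, of value $v$ say, and flows $a_1,\dots,a_4\ge0$ on the arcs (2) with $j=k$, subject to
$$a_1+a_2=a_3+a_4=2^k-v.$$
Its value is $v'=a_3-a_1$. Since $1\le 2^k-v\le2^{k+1}-1$, we have $|v'|\le 2^{k+1}-1$, and each of $p_k,q_k$ has a positive arc to a new terminal. This proves (a).

For (c), given $v'$, let $g=\max(1,|v'|)$. Use $\xi_k(2^k-g)$ on $\Gamma_k$, and put
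$$a_1=\max(0,-v'),\qquad a_2=g-a_1,\qquad a_3=\max(0,v'),\qquad a_4=g-a_3.$$
If $0<|v'|<1$, then three of the $a_i$ are positive and the inner value $2^k-g$ is an integer. Otherwise two are positive, and the inner value is an integer exactly when $v'$ is. All the formulas are affine between consecutive integers.

For (b), no flow leaves the component of $p_k$ in the graph of positive arcs. Hence $-v$ is the total supply of the other nodes of that component. □

Given a notched network $G$, we form an ordinary network $\hat G$. Replace each notched arc $e=(i,j)$, with parameters $k,a,d$, by a copy of $\Gamma_k$ with $p_k=i$, $q_k=j$ and all supplies multiplied by $d$. Subtract $a$ from $b(i)$ and add it to $b(j)$. Give $(p_k,q_{k-1})$ cost $c_e$, give $(p_{k-1},p_k)$ cost $-c_e$, and give the other new arcs cost $0$.

A feasible flow of $\hat G$ *projects* to $G$ by letting $x_e$ be $a$ plus the value of the flow in the scaled counter. The projection is feasible by Lemma 1(a), and it preserves cost up to an additive constant. Conversely, a feasible flow $x$ of $G$ has a *lift* $\hat x$, which uses $d\,\xi_k((x_e-a)/d)$ in the counter of $e$.

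**Lemma 2.** *Suppose that $G$ is non-degenerate. Then so is $\hat G$, and the following hold.*

(a) *Vertices of $\hat G$ project to states. A pivot projects to a move or leaves the projection unchanged.*

(b) *States lift to vertices, and short moves lift to pivots.*

**Proof.** Let $z$ be feasible in $\hat G$, with projection $x$. Call an arc of $G$ *conducting* if it is ordinary and free, or if the positive arcs of its counter connect the terminals. By Lemma 1(b), every free arc of $x$ is conducting. Together with Lemma 1(a), this shows that the free arcs of $z$ connect all nodes.

If $z$ is a vertex, the conducting arcs contain no cycle. They include the free arcs of $x$, which connect all nodes of $G$. So the two sets coincide and form a spanning tree, and $x$ is a state.

A pivot from $z$ sends flow around a cycle with one non-free arc. If the cycle lies inside one counter, then $x$ does not change. Otherwise the cycle crosses each counter that it uses from one terminal to the other. Every arc of $G$ that it uses is conducting, except possibly the one containing the entering arc. This proves (a).

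By Lemma 1(c), the number of free arcs of a lift $\hat x$ is the number of free arcs of $x$ plus the number of new nodes. So if $x$ is a state, the free arcs of $\hat x$ form a spanning tree.

Now let $x\to x'$ be a short move with entering arc $e$. Lifting is affine on the segment $[x,x']$. The free arcs of the midpoint lie in $T(x)+e$, so $(\hat x+\hat x')/2$ has at most $|T(\hat x)|+1$ free arcs. These include $T(\hat x)$ and every arc on which $\hat x$ and $\hat x'$ differ. Hence $\hat x\to\hat x'$ is a pivot. □

## 3. Chains, selectors and pumps

Informally, a chain is a clock that cannot run backwards, and a selector copies the multiplier of one of several nodes. A pump counts how often the difference of two multipliers changes sign.

**Definition 3.** An *assembly with horizon $H$* is a notched network with nodes $s$ and $t$, an ordinary *return arc* $(t,s)$, and components numbered $1,\dots,J$. Component $j$ has the *unit* $K=K_j=10^{J-j}$ and is of one of three kinds. By the nodes of a component we mean its new nodes.

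1. A *chain* $(D_1,\dots,D_\ell)$ is a directed path from $s$ to $t$ through $\ell-1$ new nodes. The $D_i$ are pairwise disjoint residue classes of integers whose union contains $0$ and $H$. The $i$th arc is notched. Its notches are $K\tau$, where $\tau$ runs through consecutive elements of $D_i$ from below $0$ to above $H$.

2. A *selector* is a new node $o$ with a non-empty set of *inputs*, which are nodes of earlier chains or selectors. A *rising* selector has demand $K$ and an arc $(i,o)$ from each input $i$. A *falling* selector has supply $K$ and an arc $(o,i)$ to each input $i$. These arcs have bounds $[0,\infty)$.

3. A *pump from $w$ to $r$ with quota $Q$* is a new node $g$ with three arcs. Here $w$ and $r$ are distinct nodes of earlier chains or selectors. The ordinary arc $(w,g)$ has bounds $\pm2K$. The notched arcs $(g,r)$ and $(r,g)$ carry flows that we write as $Kh_1$ and $Kh_2$. Their notches are consecutive even values of $h_1$ and consecutive odd values of $h_2$, including all such values in $[0,Q+1]$.

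All other supplies are zero, except that $b(t)$ balances the total. The return arc has bounds $\pm R$, where $R$ exceeds the sum of the absolute values of the bounds on the first arcs of the chains. By conservation at $s$, the other constraints keep its flow strictly between these bounds.

The return arc has cost $-\Lambda$, the two notched arcs of each pump have cost $\theta$, and all other arcs have cost $0$. We treat two regimes together.

- In the *strict regime*, $(\Lambda,\theta)=(1,0)$, and a move is *allowed* if it lowers the cost.
- In the *weak regime*, $(\Lambda,\theta)=(2,1)$, and a move is *allowed* if it does not raise the cost.

In the strict regime, $\hat G$ has a maximum flow objective.

**Lemma 3.** *An assembly is non-degenerate, and the flows on two arcs of a chain with unit $K$ always differ by less than $K/2$. In every state, each chain has exactly one non-free arc, and each selector and each pump has exactly one free arc.*

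**Proof.** Fix a feasible flow. For each node of component $j$, take the absolute value of the net flow brought to it by the arcs of later components. Let $E_j$ be the sum of these values.

We show by downward induction that $E_j<K_j/2$. A later chain contributes nothing. A later selector $i$ contributes at most $K_i+E_i<2K_i$. A later pump $i$ satisfies $|h_1-h_2|\le2$ by conservation at its node, so it contributes at most $4K_i$. Thus $E_j\le4\sum_{i>j}K_i<K_j/2$.

The claim about flows on a chain follows. Since the $D_i$ are disjoint, at most one arc of a chain is at a notch. The arcs of a selector carry more than $K/2$ in total, so one of them is free. If both notched arcs of a pump are at notches, then $h_1-h_2$ is odd, and $(w,g)$ is free.

So the free arcs of each component connect its nodes to earlier nodes. The return arc is also free, and non-degeneracy follows. In a state the free arcs form a tree, so each component has exactly as many free arcs as nodes. □

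In a state, each component has a *setting*.

- The setting of a chain is its *position* $\tau\in\bigcup D_i$, where $K\tau$ is the flow on its non-free arc.
- The setting of a selector is the input that it *chooses*, namely the other end of its free arc.
- The setting of a pump is $(h_1,h_2)$. The pump is *at count $d$* if $d$ is an integer, $\{h_1,h_2\}=\{d,d+1\}$ and $h_1$ is even.

The settings determine the state, by solving the conservation equations from the last component to the first. Call settings *standard* if all positions lie in $[0,H]$ and each pump is at a count between $0$ and its quota. The same computation, with the estimate $E_j<K_j/2$, shows that every combination of standard settings belongs to a state.

Normalize $\pi_t=0$, so that $\pi_s=\Lambda$. Pump nodes are leaves of the tree. Every other node has multiplier $\Lambda$ or $0$, and we call it *high* or *low* accordingly. A chain node is high exactly when it precedes the non-free arc of its chain. A selector is high exactly when its chosen input is.

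A pump from $w$ to $r$ has *sign* $+$ if $w$ is high and $r$ is low. It has sign $-$ if $w$ is low and $r$ is high, and no sign otherwise. The settings of pumps do not affect which nodes are high.

**Lemma 4.** *Every move changes the setting of exactly one component. An allowed move has the following properties.*

(a) *It does not decrease the position of a chain.*

(b) *It does not take a rising selector from a high input to a low one.*

(c) *If it increases $h_1$ in a pump, then the sign is $+$ and $h_2$ is an odd integer that does not change. If it increases $h_2$, then the sign is $-$ and $h_1$ is an even integer that does not change.*

**Proof.** In a component that does not contain the entering arc, the non-free arcs keep their flows. By Lemma 3 its setting is unchanged.

The non-free arc of a chain has reduced cost $-\Lambda$. By Lemma 3 its flow changes in the same direction as the position. So by (1), the cost falls if the position increases and rises if it decreases.

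If a rising selector changes its choice from $i$ to $i'$, the entering arc has reduced cost $\pi_i-\pi_{i'}$. For a falling selector it has reduced cost $\pi_{i'}-\pi_i$. This gives (b).

Suppose that the setting of a pump changes by $(\delta_1,\delta_2)$, and let $\Delta=\pi_w-\pi_r\in\{-\Lambda,0,\Lambda\}$. Summing $c^\pi(x'-x)$ over its three arcs, we find that the cost changes by

$$K\big[(\theta-\Delta)\delta_1+(\theta+\Delta)\delta_2\big]. \tag{3}$$

One of the three arcs is non-free and keeps its flow. If that arc is $(w,g)$, then $\delta_1=\delta_2$ and (3) equals $2K\theta\delta_1$. In neither regime is such a move allowed when $\delta_1>0$. If the arc is $(r,g)$, then $h_2$ is odd and $\delta_2=0$, and $\delta_1>0$ is allowed only when $\Delta=\Lambda$. The case of $(g,r)$ is symmetric. □

**Lemma 5.** *In both regimes, each of the following changes between standard settings is a short move that lowers the cost:*

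(a) *advancing a chain to the next element of $\bigcup D_i$;*

(b) *taking a rising selector from a low input to a high one, or a falling selector from a high input to a low one;*

(c) *taking a pump from count $d$ to count $d+1$, when $d$ is even and the sign is $+$, or $d$ is odd and the sign is $-$.*

**Proof.** In each case only one non-free arc changes its flow, so the change is a move. The computations in the proof of Lemma 4 show that it lowers the cost.

The notched arcs of pumps change only in case (c), where one of them goes to its next notch. Now consider an arc of a chain whose position goes from $\tau$ to $\tau'$, where $\tau'$ is either $\tau$ or the next position. By Lemma 3, a notch strictly between the old and new flows could only be $K\tau$ or $K\tau'$. If $K\tau$ is a notch of this arc, it equals the old flow. If $K\tau'$ is a notch, it equals the new flow. So the move is short. □

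From now on, $x$ is a state with all chains at position $0$ and all pumps at count $0$. The state $y$ has all chains at position $H$ and all pumps at their quotas.

**Definition 4.** A sequence of states *serves* a pump with quota $Q$ if it has a subsequence of $Q$ states in which the pump has the signs $+,-,+,-,\dots$ in that order.

**Lemma 6.**

(a) *Every sequence of allowed moves from $x$ to $y$ serves all pumps.*

(b) *Suppose that a sequence of moves of kinds (a) and (b) of Lemma 5 takes the chains and selectors from their settings in $x$ to those in $y$, and serves all pumps. Then $\hat G$ has a monotone path from $\hat x$ to $\hat y$.*

**Proof.** (a) Fix a pump. Let $d$ be the length of the longest subsequence with signs $+,-,+,\dots$ among the states up to and including the current one. Then $d$ is odd when the current sign is $+$, and even when it is $-$. Let $A(d)$ be the even member of $\{d,d+1\}$ and $B(d)$ the odd member. Both are non-decreasing in $d$. We claim that at all times

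$$h_1\le A(d)+1,\qquad h_2\le B(d)+1. \tag{4}$$

This holds at $x$. Suppose that a move increases $h_1$. By Lemma 4(c), $d$ is odd and $h_2$ is an odd integer, so $h_2\le B(d)=d$. The new value of $h_1$ is at most $h_2+2\le d+2=A(d)+1$. If a move increases $h_2$, then $d$ is even and $h_1\le A(d)=d$. The new value of $h_2$ is at most $d+2=B(d)+1$. This proves (4).

At $y$ we have $h_1=A(Q)$ and $h_2=B(Q)$. By (4) and parity, $A(Q)\le A(d)$ and $B(Q)\le B(d)$. Adding these inequalities gives $Q\le d$.

(b) For each pump, insert a move of kind (c) at each state of a subsequence that serves it. These moves do not change which nodes are high. We obtain a sequence of short, cost-lowering moves from $x$ to $y$, and Lemma 2(b) applies. □

## 4. An exponential lower bound

The next lemma turns the endpoints of a path into a worst vertex and an optimal vertex.

**Lemma 7.** *Let $G$ be an assembly in the strict regime. By adding two arcs of cost $0$ to $\hat G$, one obtains a non-degenerate network with a vertex $x^-$ of maximum cost and a vertex $y^+$ of minimum cost. The monotone paths from $x^-$ to $y^+$ are the monotone paths of $\hat G$ from $\hat x$ to $\hat y$, with one pivot added at each end.*

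**Proof.** Add arcs $(s,t)$ and $(t,s)$ with bounds $[0,3R]$ and flows $\lambda$ and $\lambda'$. For a feasible flow $z$ of $\hat G$, let $f(z)\in(-R,R)$ be its flow on the return arc. The feasible flows of the new network correspond to the triples $(z,\lambda,\lambda')$ for which the new return flow $f(z)+\lambda-\lambda'$ lies in $[-R,R]$. If the return arc is at a bound, then $0<|\lambda-\lambda'|<2R$, so one of the new arcs is free and connects $s$ with $t$. The network is therefore non-degenerate.

Put $x^-=(\hat x,0,R+f(\hat x))$ and $y^+=(\hat y,R-f(\hat y),0)$. These are vertices with return flows $-R$ and $R$. The only improving pivot at $x^-$ brings in the return arc and leads to $(\hat x,0,0)$. At a vertex $(z,0,0)$, the improving pivots are those of $\hat G$ and one more, which leads to the optimal vertex $(z,R-f(z),0)$. A monotone path ends there. □

**Theorem 1.** *For every $k\ge2$ there is a non-degenerate network with a maximum flow objective, $n=12k+5$ nodes, $24k+4$ arcs and $O(k)$-bit integer data, with the following property. It has a vertex of maximum cost and an optimal vertex that are joined by a monotone path, and every monotone path between them has at least $2^{k+1}>2^{n/12}$ pivots.*

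**Proof.** Let $H=2^k$. Take a chain $(2\mathbb Z+1,\,2\mathbb Z)$ with node $w$, a chain $(2\mathbb Z,\,2\mathbb Z+1)$ with node $r$, and a pump from $w$ to $r$ with quota $H+1$. This assembly has five nodes, two ordinary arcs and six notched arcs. Since $2^{k+1}-2\ge H+2$, the notched arcs can all have order $k$. So $\hat G$ has $12k+5$ nodes and $24k+2$ arcs.

When both chains are at position $\tau$, the sign of the pump is $+$ for even $\tau$ and $-$ for odd $\tau$. Advancing the chains in turn therefore serves the pump. By Lemma 6(b) there is a monotone path from $\hat x$ to $\hat y$.

By Lemma 2(a), every such path projects to a sequence of allowed moves. By Lemma 6(a), this sequence contains $H+1$ states of alternating sign. Both chains must move between any two successive ones, so there are at least $2H$ pivots. Lemma 7 completes the proof. □

## 5. PSPACE-completeness

We now make the pumps check a computation. Their quotas will be so tight that no opportunity to advance them can be missed.

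Fix a deterministic Turing machine that decides a PSPACE-complete language in polynomial space and always makes at least one step. We may assume that, for a given input length, it has a single accepting configuration, which is its own successor. Rejecting configurations have no successor.

Given an input, take a polynomial-size circuit that computes the successor of a configuration and reports whether there is one. A *record* is a Boolean vector with a coordinate for each bit of a configuration, one for each gate of the circuit, and a partner for each of these. It is *proper* if it encodes a configuration and partners have opposite values.

Write clauses saying that the gate coordinates of $Y$ are the values of the circuit on the configuration of $X$, that a successor exists, and that it is the configuration of $Y$. Replace each negated variable by its partner. For each pair of partners $a,a'$, add the clauses $Y_a\vee Y_{a'}$ and $\neg Y_a\vee\neg Y_{a'}$. Call the resulting formula $\varphi(X,Y)$. Each of its clauses is *positive* (no variable is negated) or *negative* (all are). For proper $X$, at most one $Y$ satisfies $\varphi(X,Y)$, and that $Y$ is proper.

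Let $X_0$ be a proper record of the initial configuration, and let $X_1,X_2,\dots$ be its successors under $\varphi$. In polynomial time we can compute $X_0$, $X_1$, the proper accepting record $Z$ with $\varphi(Z,Z)$, and a multiple $M\ge6$ of $3$ with the following property:

- if the machine accepts, then $X_i=Z$ for all $i\ge M-3$;
- if the machine rejects, then $X_M$ does not exist.

Put $L=3M$ and $H=8L$. The assembly has the following components.

*The master.* This is the chain $(4\mathbb Z+2,\,4\mathbb Z)$. Its node $\mu$ is high at positions in $4\mathbb Z$ and low at positions in $4\mathbb Z+2$.

*Strobes.* For a *phase* $\sigma$ modulo $9$, let $S_\sigma=72\mathbb Z+8\sigma+3$.

- An *up-strobe* is a chain $(4\mathbb Z,\,4\mathbb Z+2,\,S_\sigma)$. Its first node is its *tick* and its second is its *output*.
- A *down-strobe* is a chain $(S_\sigma,\,4\mathbb Z,\,4\mathbb Z+2)$. Its first node is its output and its second is its tick.

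A strobe *fires* when its position is in $S_\sigma$. The output of an up-strobe is high exactly when it fires, and that of a down-strobe is low exactly when it fires. Every tick is low on $4\mathbb Z$ and high on $4\mathbb Z+2$. For each strobe we include a pump from $\mu$ to its tick, with quota $4L+1$.

*Banks.* There are three banks, indexed by $b$ modulo $3$. Bank $b$ has an up-strobe with output $\alpha_b$ and a down-strobe with output $\beta_b$, both of phase $3b+3$. For each coordinate of a record it has a *cell*, which is a rising selector with inputs $\alpha_b$ and $\beta_b$. The bank *holds* $X$ if the cells that choose $\beta_b$ are those of the true coordinates of $X$.

*Testers.* For each clause of $\varphi$ and each $b$ modulo $3$ there is a selector, called a *tester*, and a pump with quota $2M/3-1$.

- For a positive clause the tester is rising, and has phase $3b+1$. Its inputs are $\alpha_0,\alpha_1,\alpha_2$ and the cells of the variables of the clause, with $X$ read in bank $b+1$ and $Y$ in bank $b+2$. The pump goes from the tester to the output of a down-strobe of the same phase.
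- For a negative clause the tester is falling, and has phase $3b+2$. Its inputs are $\beta_0,\beta_1,\beta_2$ and the cells of the variables of the clause, with $X$ read in bank $b$ and $Y$ in bank $b+1$. The pump goes from the output of an up-strobe of the same phase to the tester.

We number the chains first, then the cells, then the testers, and then the pumps. We also fix an order on the inputs of each tester.

In the state $x$, banks $0$ and $1$ hold $X_0$ and $X_1$, and bank $2$ holds the zero vector. Rising testers choose $\alpha_0$ and falling testers choose $\beta_0$. If the machine accepts, we intend to proceed as follows.

```
procedure simulate;
for j := 0 to L − 1 do
begin
  i := ⌊j/3⌋;  b := (i + 2) mod 3;
  if j = 3i then move every cell of bank b that chooses α_b to β_b;
  advance all chains to 8j + 2;
  advance the strobes of phase j to 8j + 3;
  if j = 3i then
  begin  {clear bank b}
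    move each rising tester that chooses a cell of bank b to α_b;
    move all cells of bank b to α_b;
    move each falling tester that chooses a cell of bank b to β_b;
  end
  else move each tester of phase j to its first input cell
       that satisfies its clause;  {test}
  advance all chains to 8j + 4, then all to 8j + 6, then all to 8j + 8;
  if j = 3i then move the cells of bank b that are true in X_{i+2} to β_b;
end;
```

In the state $y$, every bank holds $Z$. To define the choice of a tester in $y$, take its first input cell that satisfies its clause under $(Z,Z)$, and let $b$ be the bank of that cell. The tester chooses this cell, unless the procedure clears bank $b$ after the tester's last test. In that case it chooses $\alpha_b$ if it is rising and $\beta_b$ if it is falling. This rule depends only on $Z$ and the schedule of iterations. So $y$ can be computed in polynomial time whether or not the machine accepts.

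**Lemma 8.** *If the machine accepts, then $\hat G$ has a monotone path from $\hat x$ to $\hat y$, in both regimes.*

**Proof.** We check that the procedure satisfies the hypothesis of Lemma 6(b). Chains always advance to their next positions. Cells move to $\beta_b$ only when $\alpha_b$ is low and $\beta_b$ is high.

When the clearing of bank $b$ begins, $\alpha_b$ is high and $\beta_b$ is low. All cells of the bank choose $\beta_b$, so they are low. The rising testers, and then the cells, may therefore move to $\alpha_b$. The cells are now high, so the falling testers may move to $\beta_b$.

In iterations $3i+1$ and $3i+2$, banks $i,i+1,i+2$ hold $X_i,X_{i+1},X_{i+2}$, and no strobe of a bank fires. So a cell is high exactly when its coordinate is true, and every tester that has to move has a satisfying cell.

All three banks are cleared between two successive tests of a tester. Hence, at the start of an iteration of its phase, a rising tester chooses some $\alpha_b$ and is low, and a falling tester chooses some $\beta_b$ and is high. Its move is therefore of the kind in Lemma 5(b). Its pump has sign $-$ at the start of the iteration and sign $+$ just after the move. There are $M/3$ such iterations, so the pump is served.

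The pumps from $\mu$ are served because all chains stand together at each of the positions $0,2,\dots,8L$. Finally, $X_i=Z$ for $i\ge M-3$, so the chains and selectors end with their settings in $y$. □

For the converse, fix a sequence of allowed moves from $x$ to $y$, in either regime. By Lemma 4(a), positions never decrease and stay in $[0,H]$. For $0\le j<L$, let *slot $j$* consist of the states in which the position of the master lies in $[8j,8j+6]$. The slots are disjoint intervals of the sequence and occur in order.

**Lemma 9.** *Every slot is non-empty, and a strobe is at position $8j+3$ only during slot $j$. For every tester of phase $j$, slot $j$ contains a state in which the tester chooses a cell that is high, if its clause is positive, or low, if its clause is negative.*

**Proof.** Divide the positions of a strobe in $[0,H]$ into maximal runs on which its tick is constantly high or constantly low. There are $4L+1$ runs. Numbering them from $0$, run $i$ contains position $2i$. A position $8j+3$ belongs to run $4j+1$ or run $4j+2$. The master likewise has $4L+1$ runs, each a single position.

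By Lemma 6(a), there are $4L+1$ states along which both $\mu$ and the tick alternate. In the $i$th of them, both chains must be in run $i$. So the master visits every one of its positions. Moreover, for each $j<L$ there is a state with both chains at $8j$, and a state with both at $8j+6$. Any state with the strobe at $8j+3$ lies between these two, and so belongs to slot $j$.

The pump of a tester is also served. It therefore has sign $+$ in $M/3$ states that are separated by states of sign $-$. Its strobe fires in the former and not in the latter, so these $M/3$ states occur at different firing positions. The strobe has exactly $M/3$ firing positions in $[0,H]$. Hence the sign is $+$ at some state of every slot of the tester's phase.

In such a state, a rising tester is high and a falling tester is low. No strobe of a bank fires in that slot, so every $\alpha_b$ is low and every $\beta_b$ is high. The tester therefore chooses a cell. □

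**Lemma 10.** *If there is a sequence of allowed moves from $x$ to $y$, then the machine accepts.*

**Proof.** For $1\le i\le M$, let $U_i$ be the record whose true coordinates are the high cells of bank $i$ in the first state of slot $3i-1$. By Lemma 9, the strobes of bank $i$ do not fire in slots $3i-5,\dots,3i+2$. (We ignore slot numbers outside $[0,L-1]$.) Throughout these slots $\alpha_i$ is low and $\beta_i$ is high. By Lemma 4(b), a cell of bank $i$ cannot change from high to low during this interval.

Let $1\le i<M$, and consider a positive clause. Its tester of phase $3i-2$ reads $X$ in bank $i$ and $Y$ in bank $i+1$. By Lemma 9, one of its cells is high at some state of slot $3i-2$. This slot lies in the intervals just described for both $i$ and $i+1$, and it precedes the states that define $U_i$ and $U_{i+1}$. So the cell is still high in the relevant defining state, and $(U_i,U_{i+1})$ satisfies the clause.

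For a negative clause, the tester of phase $3i+2$ reads the same two banks. One of its cells is low at some state of slot $3i+2$. This state also lies in both intervals, and it is no earlier than either defining state. So the cell was already low in the relevant defining state. We conclude that $\varphi(U_i,U_{i+1})$ holds.

Bank $1$ holds $X_1$ in $x$, so every coordinate that is true in $X_1$ is true in $U_1$. The tests of the clauses $\neg Y_a\vee\neg Y_{a'}$ in slot $2$ show that no two partners are both true in $U_1$. Since $X_1$ is proper, $U_1=X_1$. By induction, $U_i=X_i$ for all $i\le M$. In particular $X_M$ exists, and the machine accepts. □

**Theorem 2.** *Given a network with integer data written in binary and two vertices of its flow polytope, it is PSPACE-complete to decide whether a monotone path leads from the first to the second. Hardness holds for non-degenerate networks with a maximum flow objective, with the first vertex of maximum cost and the second optimal.*

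**Proof.** Vertices have descriptions of polynomial size, and adjacency on the polytope can be tested in polynomial time. A path can thus be guessed one vertex at a time, and the problem is in PSPACE by Savitch's theorem [14].

The assembly has polynomially many components, its units have polynomially many bits, and its notched arcs can have order $O(\log M)$. So $\hat G$, $\hat x$ and $\hat y$ can be computed in polynomial time. Use the strict regime. By Lemmas 2, 8 and 10, a monotone path from $\hat x$ to $\hat y$ exists if and only if the machine accepts. Now apply Lemma 7. □

## 6. Weakly monotone paths and costs without ties

The networks of Theorems 1 and 2 have many cycles of cost zero, which the simplex algorithm may not use. The weak regime shows that the phenomenon does not depend on this prohibition.

**Theorem 3.** *The following hold for non-degenerate networks with integer costs of absolute value at most $2$.*

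(a) *For every $k\ge2$ there is such a network with $n=12k+5$ nodes, $24k+2$ arcs and $O(k)$-bit integer data, together with two vertices joined by a monotone path. Every weakly monotone path from the first to the second has more than $2^{n/12}$ pivots.*

(b) *With data written in binary, it is PSPACE-hard to distinguish pairs of vertices joined by a monotone path from pairs joined by no weakly monotone path.*

*Both statements remain true if the cost vector $c$ of each constructed network is replaced by any $c'$ with $\max_e|c'_e-c_e|<1/n$.*

**Proof.** Use the assemblies of Sections 4 and 5 in the weak regime, and omit Lemma 7. The costs in $\hat G$ lie in $\{-2,-1,0,1\}$. By Lemma 2(a), a weakly monotone path projects to a sequence of allowed moves that is no longer than the path. The argument for Theorem 1 now gives (a), and Lemmas 8 and 10 give (b).

A cycle has at most $n$ arcs, and its cost under $c$ is an integer. If that cost is non-zero, its cost under $c'$ has the same sign. Hence every path that is monotone for $c$ is monotone for $c'$, and every path that is weakly monotone for $c'$ is weakly monotone for $c$. □

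In particular, adding $2^{-j}/n$ to the cost of the $j$th arc gives instances in which no cycle has cost zero.

Two restrictions in these theorems cannot be removed. First, the destination in Theorem 3(a) cannot be optimal. By [1], one can reach the optimal face in $O(nm\log nC)$ pivots. That face is again a network polytope, so any of its vertices can then be reached in $O(nm\log n)$ pivots of zero gain.

Second, the lower bounds need large supplies or capacities. If all data are integers bounded by a polynomial in $n$ and $m$, then the vertices have only polynomially many different costs. Every monotone path then has polynomial length, and the reachability problem is in NP.

## References

[1] J.B. Orlin, A polynomial time primal network simplex algorithm for minimum cost flows, *Mathematical Programming* 78 (1997) 109–129.

[2] S. Borgwardt, J.A. De Loera and E. Finhold, The diameters of network-flow polytopes satisfy the Hirsch conjecture, *Mathematical Programming* 171 (2018) 283–309.

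[3] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* 5 (1973) 255–266.

[4] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935.

[5] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, in: *Proceedings of IPCO* (2014); arXiv:1404.3320.

[6] J. Fearnley and R. Savani, The complexity of the simplex method, in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015); arXiv:1404.0605.

[7] J.A. De Loera, S. Kafer and L. Sanità, Pivot rules for circuit-augmentation algorithms in linear optimization, *SIAM Journal on Optimization* 32 (2022) 2156–2179.

[8] J. Cardinal and R. Steiner, Inapproximability of shortest paths on perfect matching polytopes, arXiv:2210.14608.

[9] A.E. Black and R. Steiner, Finding short paths on simple polytopes, arXiv:2603.05482.

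[10] M. Bonamy, N. Bousquet, M. Heinrich, T. Ito, Y. Kobayashi, A. Mary, M. Mühlenthaler and K. Wasa, The perfect matching reconfiguration problem, in: *Proceedings of MFCS* (2019).

[11] L. Sanità, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830.

[12] N. Amenta and G.M. Ziegler, Deformed products and maximal shadows of polytopes, in: *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223 (1999) 57–90.

[13] J.B. Orlin, The complexity of dynamic languages and dynamic optimization problems, in: *Proceedings of the 13th ACM Symposium on Theory of Computing* (1981) 218–227.

[14] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* 4 (1970) 177–192.
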